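# Nonconvergence of the Curvilinear Barzilai–Borwein Method for p-Harmonic Flows on Spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldfarb, Wen, and Yin proved global convergence of their curvilinear search method for discrete p-harmonic energies. They left open the convergence of its faster variant, which alternates the two Barzilai–Borwein step sizes after a few line searches. We show that this variant can fail on an open set of initial data. The result holds for their own energy with Neumann boundary conditions, for every $p\ge1$, on every sufficiently wide grid, and for any number of preliminary Armijo–Wolfe searches that try a fixed step first. All step sizes are positive and the energy converges, yet the norm of the gradient never drops below one. The cause is that very long steps along the search curve can turn inflection points of the energy into attractors. We also construct symmetric eigenvalue problems of growing dimension on which the same algorithm, started at random, fails with probability tending to one.

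**Key words.** p-harmonic maps, curvilinear search, Barzilai–Borwein method, Cayley transform, nonconvergence, Rayleigh quotient

**AMS subject classifications.** 58E20, 65F15, 65K05, 90C26, 90C30

## 1. Introduction.

In this paper we show that there is no global convergence theorem for the faster of the two algorithms proposed by Goldfarb, Wen, and Yin [6] for the problem

$$\min \int_\Omega |\nabla \mathbf U|_F^p\,d\mathbf x,\quad \text{s.t. } \mathbf U(\mathbf x)\in S^2, \tag{1.1}$$

where $\Omega$ is a rectangle and $p\ge1$. One application of (1.1) is the denoising of the chromaticity of a color image. Both algorithms discretize the energy and move along a curve, given by a Cayley transform, that preserves the constraints. The first uses an Armijo–Wolfe search, and its gradients tend to zero [6, Theorem 2.13]. The second performs $\gamma$ such searches and then alternates the two step sizes of Barzilai and Borwein (BB) [1] without any test. It is the fastest method in the experiments of [6], where its convergence is left unproved.

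Three kinds of results on BB steps are relevant. The first kind concerns strictly convex quadratics in Euclidean space. There no line search is needed [13, 4], even when the two rules are mixed [5], although convergence need not be superlinear [10]. A second kind treats general functions by adding a nonmonotone line search [14]. Later BB methods on manifolds keep such a safeguard [15, 9, 8]. A third kind, the closest to our work, consists of counterexamples. Dai and Fletcher [3] showed that projected BB methods can cycle on box-constrained quadratic programs. Burdakov, Dai, and Huang [2] built a strongly convex function on which the BB method cycles. These examples depend on the projection or on the freedom to design the objective, so they do not decide the question for the energy of [6].

We show here that the algorithm fails for that energy, with the Neumann boundary conditions used for denoising. The failure occurs for every choice of the line search parameters and persists under small perturbations of the initial image. Its mechanism comes from the search curve. A very long step sends each unit vector almost to its antipode, which nearly preserves the energy. The next BB step is then very short, and the one after it is close to the reciprocal of the curvature of the energy along the gradient. Where this curvature is small, the pattern repeats. We compute a multiplier that tells when it repeats forever. For the Rayleigh quotient, the resulting condition is that a spectral distribution have zero skewness and kurtosis between $11/4$ and $3$. All results concern exact arithmetic.

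The paper has the following plan. In section 2 we recall the algorithm and prove a trapping theorem for even functions on products of spheres. In section 3 we prove the main result, Theorem 3.1. In section 4 we treat eigenvalue problems and the fixed step size variant of [6]. A gluing lemma is proved in Appendix A.

## 2. Long steps and attracting inflection points.

**2.1. The discrete energy and the algorithm.** Consider an image with values $\mathbf U_{i,j}\in S^2$, $1\le i\le m$, $1\le j\le n$. Let $\theta^x_{i,j}$ and $\theta^y_{i,j}$ be the angles from $\mathbf U_{i,j}$ to $\mathbf U_{i-1,j}$ and to $\mathbf U_{i,j-1}$. We impose Neumann conditions by setting $\theta^x_{1,j}=\theta^y_{i,1}=0$.

If two unit vectors form an angle $\theta$, their mean has squared length $\cos^2(\theta/2)$, and its cross product with their difference has length $\sin\theta$. Hence the energy (2.16) of [6], with unit grid widths as in its experiments, is

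$$E_p(\mathbf U)=\sum_{i=1}^m\sum_{j=1}^n\Big(4\tan^2\frac{\theta^x_{i,j}}2+4\tan^2\frac{\theta^y_{i,j}}2+\xi\Big)^{p/2}. \tag{2.1}$$

Throughout, $\xi\ge0$, and $\xi>0$ unless $p$ is an even integer. Then $E_p$ is smooth wherever no two neighbors are antipodal, and $E_p(-\mathbf U)=E_p(\mathbf U)$.

More generally, let $f$ be a smooth even function on a symmetric open subset of $(S^{N-1})^\ell$. Its gradient $g=(g_1,\dots,g_\ell)$ satisfies $g_i\perp\mathbf U_i$ and $g(-\mathbf U)=-g(\mathbf U)$. Its Hessian is $\nabla^2f(Z,Z)=\langle Z,dg[Z]\rangle$ for tangent vectors $Z$. The search curve is

$$\mathbf U(\tau)=R_{\mathbf U}(-\tau g),\qquad R_{\mathbf U}(Z)_i=\frac{(4-|Z_i|^2)\mathbf U_i+4Z_i}{4+|Z_i|^2}. \tag{2.2}$$

It turns $\mathbf U_i$ toward $-g_i$ through the angle $2\arctan(\tau|g_i|/2)$. For $f=E_p$ this is the update (2.23)–(2.25) of [6]. Indeed, there $g_i=\mathbf U_i\times\mathbf H_i$, where $\mathbf H_i$ is a combination of cross products of $\mathbf U_i$ with its neighbors, so that $\mathbf H_i\perp\mathbf U_i$.

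Given $0<\rho_1<\rho_2<1$, we use the strict form of the strong Armijo–Wolfe conditions,

$$f(\mathbf U(\tau))<f(\mathbf U)-\rho_1\tau\|g\|^2,\qquad \Big|\frac{d}{d\tau}f(\mathbf U(\tau))\Big|<\rho_2\|g\|^2, \tag{2.3}$$

which imply the conditions required in [6]. With $s^k=\mathbf U^{k+1}-\mathbf U^k$ and $y^k=g^{k+1}-g^k$, the *long* and the *short* BB rules are

$$\tau_{k+1}=\frac{\langle s^k,s^k\rangle}{\langle s^k,y^k\rangle}\qquad\text{and}\qquad \tau_{k+1}=\frac{\langle s^k,y^k\rangle}{\langle y^k,y^k\rangle}. \tag{2.4}$$

**Algorithm A** ([6, Algorithm 2], without its stopping test).

STEP 0: **Line searches.** For $k=0,\dots,\gamma-1$, find an Armijo–Wolfe step $\tau_k$ and put $\mathbf U^{k+1}=\mathbf U^k(\tau_k)$.

STEP 1: **BB steps.** For $k\ge\gamma$, take $\tau_k$ from the two rules (2.4) in turn and put $\mathbf U^{k+1}=\mathbf U^k(\tau_k)$.

Either rule may come first. About the line search we assume only that it tries a fixed step $\bar\tau>0$ first and accepts it if (2.3) holds. The Moré–Thuente search [11] with a fixed initial step has this property. The settings reported in [6] are $\bar\tau=10^{-2}$, $\rho_1=10^{-4}$, $\rho_2=0.9$, and $\gamma=20$. We say that the iteration *breaks down* if a denominator in (2.4) vanishes.

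**2.2. A trapping theorem.** At points where every $g_i$ is nonzero, define

$$v_i=\frac{4g_i}{|g_i|^2},\qquad q=\frac{\nabla^2f(g,g)}{\|g\|^2},\qquad \mu=1+dq[v]. \tag{2.5}$$

We call the zeros of $q$ *inflection points* and $\mu$ the *multiplier*. Substitution in (2.2) gives, for $c\neq0$,

$$R_{\mathbf U}(-g/c)=-R_{\mathbf U}(cv). \tag{2.6}$$

Thus, up to a sign that $f$ does not see, a very long step is a very short step along $v$.

**Theorem 2.1.** *Let $0<\delta\le1/2$. Suppose that the iteration is about to take a long step of size $1/c_0$ from a point $X_0$, and let $\mathcal N$ be the closed Euclidean ball of radius $\delta$ about $X_0$. Assume that $f$ extends to $\mathcal N$ with derivatives of orders one to four bounded in norm by $1/\delta$, and that*

$$\min_i|g_i|\ge\delta,\qquad |\mu|\le1-\delta\qquad\text{on }\mathcal N\cap(S^{N-1})^\ell .$$

*There is an $\eta>0$, depending only on $\delta$ and $\ell$, such that the following hold if $|c_0|+|q(X_0)|<\eta$.*

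(a) *Every later iterate lies in $\mathcal N\cup-\mathcal N$. Unless the iteration breaks down, it has exactly two accumulation points $\pm X_\infty$, and they are not stationary.*

(b) *If also $\mu\ge\delta$ in the ball and $|c_0-q(X_0)|<\delta c_0/2$, then the long steps are defined and positive as long as the short steps are nonzero.*

(c) *If, in addition to the assumptions of* (b)*, $\nabla^2f(v,v)\le-\delta$ in the ball, then all steps are defined and positive.*

*Proof.* 1. All constants below depend only on $\delta$ and $\ell$. For a bounded tangent vector $Z$ and $W=R_X(tZ)$, Taylor's formula gives

$$\|W-X\|^2=t^2\|Z\|^2+O(|t|^3),\qquad \langle W-X,g(W)-g(X)\rangle=t^2\nabla^2f(Z,Z)+O(|t|^3). \tag{2.7}$$

Consider a long step of size $1/c$ from $X$, with $c$ small. By (2.6) it leads to $-W$, where $W=R_X(cv)$. Then $s=-(W+X)$ and $y=-(g(W)+g(X))$. Since gradients are tangent, the following short step has size

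$$\sigma=-\frac{\langle W-X,g(W)-g(X)\rangle}{\|g(W)+g(X)\|^2}=-\frac{\nabla^2f(v,v)}{4\|g\|^2}\,c^2+O(|c|^3). \tag{2.8}$$

It leads to $-X^+$, where $X^+=R_W(-\sigma g(W))$. If $\sigma\ne0$, then by (2.7) the reciprocal of the next long step is $c^+=q(W)+O(|\sigma|)$. Therefore

$$X^+=X+cv+O(c^2),\qquad q(X^+)=q(X)+(\mu(X)-1)c+O(c^2),\qquad c^+=q(X^+)+O(c^2). \tag{2.9}$$

The iteration commutes with a change of sign. So it is described by repeating $(X,c)\mapsto(X^+,c^+)$, which gives a sequence $(X_k,c_k)$.

2. Put $d=c-q(X)$ and $z=|q(X)|+4|d|$, so that $|c|\le z$. By (2.9),

$$q(X^+)=\mu q(X)+(\mu-1)d+O(c^2),\qquad d^+=O(c^2).$$

For small $z$ it follows that

$$z^+\le(1-\delta)|q(X)|+2|d|+O(z^2)\le(1-\delta/2)z.$$

Also, $\|W-X\|+\|X^+-X\|=O(z)$. If $\eta$ is small, induction shows that $z_k$ decays geometrically and that all $X_k$ and $W_k$ stay within $\delta/2$ of $X_0$. If the sequences are infinite, they have a common limit $X_\infty$. This proves (a).

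3. Suppose that $\mu\ge\delta$ and $|d|<\delta c/2$. For small $c$ we obtain

$$c^+=\mu c-d+O(c^2)\ge\delta c/4,\qquad |d^+|=O(c^2)<\delta c^+/2 .$$

Part (b) follows by induction, and (c) follows from (2.8). ∎

*Remark 2.2.* Along these trajectories the long steps are unbounded while the gradient stays away from zero. A sufficient decrease test, monotone or not, would eventually reject the long steps in (b). So there is no conflict with the results for safeguarded methods in [14, 15, 9, 8]. Taking absolute values in (2.4), on the other hand, changes nothing in case (c).

## 3. Nonconvergence for the p-harmonic energy.

To use Theorem 2.1 we need an inflection point with a suitable multiplier. We also need a run of Algorithm A, including its line searches, that arrives there with a suitable step size.

**Theorem 3.1.** *Let $f=E_p$ be the Neumann energy (2.1) with $p\ge1$. Fix $\gamma\ge2$, $0<\rho_1<\rho_2<1$, $\bar\tau>0$, and the order of the rules (2.4). There is an $m_0$ such that, for all $m\ge m_0$ and $n\ge1$, the following hold for every $\mathbf U^0$ in a nonempty open subset of $(S^2)^{mn}$.*

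(a) *The trial step $\bar\tau$ satisfies (2.3) in each of the $\gamma$ line searches.*

(b) *All subsequent BB steps are defined and positive.*

(c) *$\|\nabla E_p(\mathbf U^k)\|\ge1$ for all $k$. The iterates have exactly two accumulation points $\pm\mathbf U^\infty$, and $E_p(\mathbf U^k)$ converges.*

The idea is to prescribe the first $\gamma+1$ step sizes and to assemble the image from bands on which the iteration is explicit. Every requirement then becomes, to leading order, a linear condition on the widths of the bands.

**3.1. Chains and helices.** Images of the form $\mathbf U_{i,j}=u_i$ keep this form under (2.2). In each row, the gradient of $E_p$ is the gradient of the chain energy

$$f(u)=\sum_{i=2}^m\phi(\theta_i),\qquad \phi(\theta)=\Big(4\tan^2\frac\theta2+\xi\Big)^{p/2}, \tag{3.1}$$

where $\theta_i$ is the angle between $u_{i-1}$ and $u_i$. Inner products and energy differences for the image are $n$ times those for the chain. Hence (2.3), (2.4), $q$, $\mu$, and the sign of $\nabla^2f(v,v)$ are the same for both.

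Let $T=\gamma+1$. Starting from a chain $u^0$, take $\gamma$ steps of size $\bar\tau$ and one step of a size $\hat\tau>0$ to be chosen below. Put

$$G_k=\|g^k\|^2,\qquad D_k=\frac{f(u^k)-f(u^{k+1})}{\bar\tau},\qquad L_k=-\frac{d}{d\tau}f(u^k(\tau))\Big|_{\tau=\bar\tau}.$$

The line searches accept $\bar\tau$ if

$$D_k>\rho_1G_k,\qquad |L_k|<\rho_2G_k\qquad(0\le k<\gamma). \tag{3.2}$$

Let $P$ and $Q$ be the numerator and denominator of the first BB rule, evaluated at $(s^{\gamma-1},y^{\gamma-1})$. Let $C=\nabla^2f(g,g)$, and define

$$Z_1=P-\hat\tau Q,\quad Z_2=\langle s^\gamma,y^\gamma\rangle,\quad Z_3=C,\quad Z_4=dC[v]+\tfrac12G_T,\quad V=\nabla^2f(v,v), \tag{3.3}$$

where the last three are evaluated at $u^T$. We aim for $Z=(Z_1,\dots,Z_4)=0$ and $V<0$. The equation $Z_1=0$ says that $\hat\tau$ is the first BB step. A small $Z_2$ makes the second BB step very long or very short. Finally, $Z_3=Z_4=0$ says that $u^T$ is an inflection point with $\mu=1/2$.

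A *helix* is an infinite chain

$$u_i=(\sin\beta\cos i\omega,\ \sin\beta\sin i\omega,\ \cos\beta),\qquad \beta\in\mathbb R,\quad \kappa:=\sin(\omega/2)\in(0,1).$$

It has no antipodal neighbors, and its energy per site is the analytic function

$$e(\beta)=e_\kappa(\beta)=\Big(\frac{4\kappa^2\sin^2\beta}{1-\kappa^2\sin^2\beta}+\xi\Big)^{p/2}. \tag{3.4}$$

The zeros of $e'$ are the multiples of $\pi/2$, and $e''(\pi/2)<0$. By symmetry, $g_i=e'(\beta)\,\partial_\beta u_i$. So a step of size $\tau$ keeps $\kappa$ and replaces $\beta$ by

$$\psi_\tau(\beta)=\beta-2\arctan\big(\tau e'(\beta)/2\big). \tag{3.5}$$

We write $\beta_0,\dots,\beta_T$ for the successive angles. The map $\beta_0\mapsto\beta_T$ is analytic, and it is onto because $|\beta_T-\beta_0|\le T\pi$.

Each quantity above is a sum over the sites of local terms. On a helix these terms do not depend on the site, and we call their common value the *density* of the quantity. With $e'_k=e'(\beta_k)$ and $\Delta=\beta_{k+1}-\beta_k$, the densities are

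$$
\begin{gathered}
G_k=e_k'^2,\qquad D_k=\frac{e(\beta_k)-e(\beta_{k+1})}{\bar\tau},\qquad L_k=\frac{e'_ke'_{k+1}}{1+\bar\tau^2e_k'^2/4},\\
\|s^k\|^2=4\sin^2\frac\Delta2,\qquad \langle s^k,y^k\rangle=(e'_{k+1}-e'_k)\sin\Delta,\qquad \|y^k\|^2=e_k'^2+e_{k+1}'^2-2e_k'e_{k+1}'\cos\Delta .
\end{gathered} \tag{3.6}
$$

On helices, differentiation along $g$ is $e'\partial_\beta$, and differentiation along $v$ is $(4/e')\partial_\beta$. The remaining densities, evaluated at $\beta_T$, are therefore

$$Z_3=e'^2e'',\qquad Z_4=8e''^2+4e'e'''+\tfrac12e'^2,\qquad V=16e''/e'^2. \tag{3.7}$$

We use the formula for $Z_4$ also when $e'(\beta_T)=0$. The density of $Z$ is then analytic in $\beta_0$.

**3.2. A mixture of helices.** A *mixture* is a finite family of helices with positive weights $w_a$. A bar denotes the weighted sum of densities.

**Lemma 3.2.** *There exist $\hat\tau>0$ and a mixture of total weight one such that*

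(a) *$\bar G_k,\bar D_k,\bar L_k$ satisfy (3.2), and $\bar Z=0$;*

(b) *$e'(\beta_T)\neq0$ for every helix, and $\bar V<0$;*

(c) *the derivative of $(\bar Z_1,\bar Z_2,\bar Z_3)$ with respect to the initial angles has rank three.*

*Proof.* The conditions are homogeneous in the weights, so we may normalize at the end.

1. We first satisfy (3.2) and $\bar Z_1=0$ with two helices. For $\kappa=1$, formula (3.4) gives

$$e_1'(\pi/2-t)\sim p\,2^pt^{-p-1}\qquad(t\downarrow0). \tag{3.8}$$

Choose $\alpha\in(0,\pi/2)$ with $\bar\tau e_1'(\alpha)/2>\tan\alpha$. Since $e_\kappa'(\alpha)\to0$ as $\kappa\to0$, equality holds for some $\kappa\in(0,1)$. With this $\kappa$ and $\beta_0=\alpha$, the angle alternates between $\alpha$ and $-\alpha$ during the line searches. For this *oscillating* helix, $G_k$ is constant, $D_k=0$, and $L_k=-G_k\cos^2\alpha$. By (3.6), its $P$ and $Q$ are positive, and $P/Q=\bar\tau/2$ for either rule.

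For the second, *slow*, helix take $\beta_0=\pi/8$ and let $\kappa\to0$. Up to an additive constant, $e_\kappa=\nu_\kappa(\sin^r\beta+o(1))$ in $C^2$ near $\pi/8$, where $0<\nu_\kappa\to0$. Here $r=2$ if $\xi>0$, and $r=p$ otherwise. Thus $e'$ and $e''$ are positive and of order $\nu_\kappa$. It follows that $G_k$, $D_k$, and $L_k$ all equal $(1+o(1))G_0$ for $k<\gamma$. Moreover, $P,Q>0$ and $P/Q\to\infty$ for either rule.

Let $\rho=(\rho_1+\rho_2)/2$, and define $\lambda\in(\rho,1)$ by $\lambda-(1-\lambda)\cos^2\alpha=\rho$. Weight the slow and oscillating helices so that they contribute $\lambda$ and $1-\lambda$ to $\bar G_0$. Then $\bar G_k\to1$, $\bar D_k\to\lambda$, and $\bar L_k\to\rho$. Fix the slow helix so that (3.2) holds and its quotient $P/Q$ exceeds $\bar\tau/2$. Set $\hat\tau=\bar P/\bar Q$. Then $\bar Z_1=0$, and the two helices have densities $Z_1$ of strictly opposite signs.

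2. Next we construct helices whose gradients are bounded up to time $\gamma$ and very large at time $T$. For $\kappa=1$, (3.5) and (3.8) give

$$\psi_\tau(\pi/2-t)=-\pi/2-t+O(t^{p+1}).$$

So there is a $\beta^*\in(0,\pi/2)$ with $\psi_\tau(\beta^*)<-\pi/2$ for both $\tau=\bar\tau$ and $\tau=\hat\tau$. Let $I=[-\beta^*,\beta^*]$. Since $\psi_\tau$ is odd, $\psi_\tau(I)$ contains a fixed neighborhood of $[-\pi/2,\pi/2]$ for both steps and all $\kappa$ near one.

Put $\kappa^2=1-\varepsilon^2$. For fixed $x\in\mathbb R$ and small $\varepsilon>0$, we can thus choose preimages successively and obtain a helix with

$$\beta_0,\dots,\beta_\gamma\in I,\qquad \beta_T=\pi/2+\varepsilon x .$$

Its densities in (3.2), and its density $Z_1$, are bounded as $\varepsilon\to0$. Moreover,

$$\Big(\frac\varepsilon2\Big)^pe_\kappa\Big(\frac\pi2+\varepsilon x\Big)=\Big(\frac{\kappa^2\cos^2\varepsilon x}{1+\kappa^2\varepsilon^{-2}\sin^2\varepsilon x}+\frac{\varepsilon^2\xi}4\Big)^{p/2}\longrightarrow b(x):=(1+x^2)^{-p/2}$$

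locally uniformly, with all derivatives in $x$. Rescale $Z$ to

$$Z^\varepsilon=\big(Z_1,\ 2^{-p}\varepsilon^{p+1}Z_2,\ 2^{-3p}\varepsilon^{3p+4}Z_3,\ 2^{-2p-2}\varepsilon^{2p+4}Z_4\big).$$

We use the seven values $x=0,\pm x_0/2,\pm x_0,\pm2x_0$, where $x_0=(p+1)^{-1/2}$ is the positive zero of $b''$. By (3.6) and (3.7), along some sequence $\varepsilon\to0$ the seven densities $Z^\varepsilon$ converge to vectors

$$\big(*,\ \zeta_x\,b',\ b'^2b'',\ 2b''^2+b'b'''\big), \tag{3.9}$$

with derivatives evaluated at $x$. Here $*$ is finite and $\zeta_x=\lim\cos\beta_\gamma\ge\cos\beta^*>0$. For the two helices of part 1, $Z^\varepsilon\to(Z_1,0,0,0)$.

3. We claim that these nine limit vectors positively span $\mathbb R^4$. It suffices to show that a linear form $(l_1,l_2,l_3,l_4)$ that is nonnegative on all of them is zero.

The two helices of part 1 force $l_1=0$. The function $b'$ is odd, while the last two entries of (3.9) are even. A positive combination of the inequalities at $x$ and $-x$ therefore gives

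$$l_3\,b'^2b''+l_4\,(2b''^2+b'b''')\ge0$$

at each of the seven points. At $0$ this yields $l_4\ge0$. At $x_0$ we have $b''=0$, $b'<0$, and $b'''>0$, so $l_4\le0$. Since $b''(x_0/2)<0<b''(2x_0)$, we get $l_3=0$. Finally $l_2=0$, because $b'$ takes both signs. This proves the claim.

Positive spanning means that the origin is interior to the convex hull. For small $\varepsilon$ in our sequence, the convex hull of the nine actual vectors $Z^\varepsilon$ thus contains a fixed ball about the origin. The value $\bar Z^\varepsilon$ of the mixture of part 1 tends to zero. We can therefore cancel it exactly by adding the nine helices with nonnegative weights that tend to zero. A positively spanning family has a vanishing combination with strictly positive coefficients, so we may take all nine weights positive. The densities in (3.2) are bounded, and so (3.2) survives. Fix such an $\varepsilon$. We now have (a).

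4. The densities $Z$ of this mixture span $\mathbb R^4$. Hence we may perturb the initial angles slightly, or add helices with small weights, and restore (a) by a small change of the nine weights. We do this three times.

First, the density $(Z_1,Z_2,Z_3)$ vanishes at $\beta_0=0$ for every $\kappa$, and its values span $\mathbb R^3$. So its derivatives with respect to $\beta_0$, taken over all helices, also span $\mathbb R^3$. Adding three helices with independent derivatives gives (c).

Second, we perturb the initial angles so that $e'(\beta_T)\ne0$ for every helix. This is possible because $\beta_T$ is a nonconstant analytic function of $\beta_0$.

Third, we add a helix with $\beta_T=\pi/2$ and a small fixed weight, and then move its initial angle by a small nonzero amount. As this amount tends to zero, its density $V=16e''/e'^2$ tends to $-\infty$, while the contribution of the other helices stays bounded. This gives (b). ∎

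**3.3. From the mixture to an open set of images.** The next lemma, proved in Appendix A, joins the helices into one finite chain.

**Lemma 3.3.** *Take the mixture of Lemma 3.2, and let $\boldsymbol\beta^\circ$ be its vector of initial angles. There are a neighborhood of $\boldsymbol\beta^\circ$ and, for every large $m$, a chain $u^0$ of length $m$ depending smoothly on $\boldsymbol\beta$ in that neighborhood, with the following properties.*

(a) *The chains $u^0,\dots,u^T$ have no antipodal neighbors, and $g_i^T\ne0$ for every $i$.*

(b) *The chain $u^0$ contains a segment of length $w_am+O(1)$ of the $a$th helix. Each quantity in (3.2) and (3.3), divided by $m$, converges to the corresponding weighted sum of densities, in $C^1$ as a function of $\boldsymbol\beta$.*

*Proof of Theorem 3.1.* 1. By Lemmas 3.2 and 3.3 and the inverse function theorem, for all large $m$ there are parameters $\boldsymbol\beta^m\to\boldsymbol\beta^\circ$ at which the map $(Z_1,Z_2,Z_3)$ of the finite chain vanishes and has rank three.

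A zero of $e'$ is a fixed point of (3.5). So every helix of the mixture has $e'_k\ne0$ for all $k\le T$. By (3.6), its densities of $\|s^k\|^2$ and $\|y^k\|^2$ are positive for $k<T$. For large $m$, the chain at $\boldsymbol\beta^m$ therefore satisfies (3.2) and

$$s^k\ne0,\ \ y^k\ne0\ \ (k<T),\qquad G_k>4\ \ (k\le T),\qquad V<0,\qquad |Z_4|<G_T/4 .$$

At $u^T$ we have $q=0$ and $\mu=\frac12+Z_4/G_T\in(\frac14,\frac34)$.

Fix such an $m$ and any $n$, and let $X_*$ be the image whose rows equal $u^T$. For some $\delta>0$, all the assumptions that Theorem 2.1 makes on the ball hold in the full space $(S^2)^{mn}$ whenever $X_0$ is close to $X_*$. We may also assume that $\|g\|>1$ on these balls.

2. By the rank condition, we can give $(Z_1,Z_2,Z_3)$ any small value by a small change of $\boldsymbol\beta$. We keep $Z_1=0$, so the first BB step equals $\hat\tau$. Let $t>0$ be small, and let $S^*$ and $G^*$ be the values of $\|s^\gamma\|^2$ and $G_T$ at $\boldsymbol\beta^m$.

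If the step from $u^T$ uses the long rule, prescribe $Z_2=tS^*$ and $Z_3=tG^*$, and put $X_0=\mathbf U^T$. If it uses the short rule, prescribe $Z_2=t^2$ and $Z_3=tG^*$. That step is then positive and of size $O(t^2)$, and we put $X_0=\mathbf U^{T+1}$. In both cases, using (2.7) in the second,

$$X_0\to X_*,\qquad c_0=t+o(t),\qquad q(X_0)=t+o(t)\qquad(t\downarrow0).$$

For small $t$, all parts of Theorem 2.1 apply, and the conclusions hold for this initial image.

3. We have used finitely many strict inequalities on finitely many iterates. These iterates depend continuously on $\mathbf U^0\in(S^2)^{mn}$. Hence the conclusions hold for all nearby images, including those whose rows differ. ∎

## 4. Further examples.

**4.1. Eigenvalue problems.** The failure does not require a singular energy or a specially chosen starting point. Let $f(x)=\frac12x^\top Ax$ on $S^{N-1}$, with $A$ symmetric, and put

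$$m_j=x^\top\big(A-(x^\top Ax)I\big)^jx .$$

These are the central moments of the spectral distribution of $A$ at $x$. We have $g=Ax-(x^\top Ax)x$, $dm_2[g]=2m_3$, and $dm_3[g]=2m_4-6m_2^2$. Hence

$$\|g\|^2=m_2,\qquad q=\frac{m_3}{m_2},\qquad \mu=\frac{8m_4}{m_2^2}-\frac{8m_3^2}{m_2^3}-23. \tag{4.1}$$

At an inflection point, $|\mu|<1$ means that the kurtosis $m_4/m_2^2$ lies in $(11/4,3)$.

In the next theorem the line searches are replaced by a *short start*. This is a single step of a given size $\tau_0$, followed by the long rule, the short rule, and so on.

**Theorem 4.1.** (a) *Let $A$ have at least three distinct eigenvalues. For all $x^0$ in a nonempty open set and all small $\tau_0>0$, the iteration with a short start has only positive steps. It has exactly two accumulation points, and they are not eigenvectors.*

(b) *Let $A_N$ be uniformly bounded symmetric matrices of orders $N\to\infty$. Suppose that their eigenvalue distributions converge to a law with positive variance, zero third central moment, and kurtosis in $(11/4,3)$. There are $\tau_*,\epsilon_0>0$ such that the following holds for each $\tau_0\in(0,\tau_*)$. If $x^0$ is uniform on $S^{N-1}$, then with probability tending to one, every iterate produced after a short start has $\|g\|\ge\epsilon_0$.*

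*Proof.* 1. Consider

$$J_t=\begin{pmatrix}0&1&0\\1&0&\sqrt{31}/4\\0&\sqrt{31}/4&t\end{pmatrix}.$$

At the first coordinate vector, $m_2=1$, $m_3=0$, and $m_4=47/16$, so $q=0$ and $\mu=1/2$. The eigenvalues $\lambda_1<\lambda_2<\lambda_3$ of $J_t$ are simple. The ratio $(\lambda_2-\lambda_1)/(\lambda_3-\lambda_1)$ tends to $0$ as $t\to\infty$ and to $1$ as $t\to-\infty$. So on a suitable invariant subspace, $A$ is orthogonally similar to a positive multiple of some $J_t$ plus a multiple of $I$. This gives a point $x_*$ with $q=0$ and $\mu=1/2$.

Since $dq[v]\ne0$ at $x_*$, there is an open set near $x_*$ on which $q$ lies between two small positive constants. On this set, both $c_0$ and $q(x^1)$ equal $q(x^0)+O(\tau_0)$. Thus Theorem 2.1(a) and (b) apply with $X_0=x^1$.

It remains to check the sign in (2.8). Let $\vartheta=2\arctan(2c/\|g\|)$ be the angle between $X$ and $W$. Restricting $f$ to the great circle through them gives

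$$\langle W-X,g(W)-g(X)\rangle=\sin^2\vartheta\,\big(q\cos\vartheta-2\|g\|\sin\vartheta\big).$$

The last factor is $q-8c+O(c^2)$. It is negative, because part 3 of the proof of Theorem 2.1 gives $0<q<2c$. This proves (a).

2. For uniform $x$ and symmetric $B$, the variable $x^\top Bx$ has mean $\operatorname{tr}B/N$ and variance at most $2\|B\|^2/N$. So $m_2,m_3,m_4$ at $x^0$ converge in probability to the central moments of the limit law. By (4.1), $q(x^0)\to0$, and $\mu(x^0)$ tends to a number in $(-1,1)$.

Where $m_2$ is bounded below, the functions in (4.1) have Lipschitz constants independent of $N$. Also, $x^1=x^0+O(\tau_0)$ and $c_0=q(x^0)+O(\tau_0)$ uniformly in $N$. Since $\eta$ in Theorem 2.1 does not depend on $N$, part (a) of that theorem gives (b). ∎

*Example 4.2.* Let $A_N$ be the Laplacian of the periodic grid $(\mathbb Z/L\mathbb Z)^d$, with $L\to\infty$. The limit law is that of a sum of $d$ independent variables $2-2\cos\Theta$, with $\Theta$ uniform. It is symmetric and has kurtosis $3-3/(2d)$, so $\mu=1-12/d$. Theorem 4.1(b) applies for every $d\ge7$. Here the steps (2.4) may be negative.

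Random starts can also defeat the complete algorithm.

**Theorem 4.3.** *Fix $\gamma,\rho_1,\rho_2,\bar\tau$, and the order of the rules. There are uniformly bounded symmetric matrices $A_N$ with four distinct eigenvalues, and an $\epsilon_0>0$, with the following property. If $x^0$ is uniform on $S^{N-1}$, then with probability tending to one as $N\to\infty$, every iterate produced by Algorithm A has $\|g\|\ge\epsilon_0$.*

*Proof.* 1. Let $\rho=(\rho_1+\rho_2)/2$, $\lambda=(1-\rho)/\bar\tau$, and $A=\operatorname{diag}(0,\lambda,\Lambda,-\Lambda)$. Let $K\in\{\gamma,\gamma+1\}$ be the index of the first long step. Start at $(\cos\beta,\sin\beta,0,0)$. As $\beta\downarrow0$, we have $D_k/G_k\to(1+\rho)/2$ and $L_k/G_k\to\rho$ for $k<\gamma$, and the BB steps up to $\tau_K$ tend to $1/\lambda$. Fix $\beta>0$ so small that (3.2) holds, these steps are positive, and $\tau_K\|g^K\|\le1$.

2. Give the last two coordinates of $x^0$ the value $\zeta\Lambda^{-K-1}$, with $\zeta>0$. Normalize, and let $\Lambda\to\infty$. By (2.2) and induction, step $k<K$ multiplies these coordinates by $\mp\Lambda(a_k+o(1))$, where $a_k=4\tau_k/(4+\tau_k^2\|g^k\|^2)$ is taken from part 1. Indeed, their contributions to (3.2) and to the inner products that determine the BB steps up to $\tau_K$ are $O(1/\Lambda)$. Here we use that the long rule does not involve $\|y^{K-1}\|^2$.

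The last two coordinates of $\tau_Kg^K$ thus tend in absolute value to a common limit $a$, which we can prescribe through $\zeta$. The squares of the last two coordinates of $x^{K+1}$ tend to

$$w=\frac{16a^2}{(4+2a^2+r^2)^2},$$

where $r\le1$ is the value of $\tau_K\|g^K\|$ in part 1. Choose $a$ so that $w=8/47$.

Now divide $A$ by $\Lambda$ and multiply all steps by $\Lambda$, which does not change the iterates. By (4.1), at $x^{K+1}$ we have $\|g\|^2\to2w$, $q\to0$, and $\mu\to4/w-23=1/2$. Furthermore $g^K\to0$, and

$$\langle s^K,y^K\rangle=-\langle x^{K+1},g^K\rangle-\langle x^K,g^{K+1}\rangle\to0 .$$

So the short step $\tau_{K+1}$ tends to zero. For a large fixed $\Lambda$, either the iteration breaks down or, by (2.7), Theorem 2.1(a) applies with $X_0=x^{K+2}$. The same holds on a neighborhood of $x^0$, with a uniform positive lower bound on the gradients.

3. Let $A_N$ have the four original eigenvalues, with multiplicities $N_j$ such that $N_j/N\to(x^0_j)^2$. The iteration stays in the span of the four spectral projections of its starting point. There it coincides with the four-dimensional iteration started from their lengths. For a uniform starting point, these lengths converge in probability to $x^0$. ∎

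**4.2. A fixed step size.** The identity (2.6) also governs the other method without line search that is tested in [6].

**Proposition 4.4.** *Let $p=2$ in (2.1), let $m$ be even, and let $\tau>0$. On a nonempty open set of initial images, the iteration $\mathbf U^{k+1}=\mathbf U^k(\tau)$ satisfies*

$$E_2(\mathbf U^k)\sim\frac{4mnk}{\tau},\qquad \frac{\|\nabla E_2(\mathbf U^k)\|^2}{E_2(\mathbf U^k)}\sim\frac{32k^2}{\tau^2}\qquad(k\to\infty).$$

*Proof.* Pair the pixels $(2i-1,j)$ and $(2i,j)$. Give a pair the values $\pm(1,0,0)$ if $i+j$ is even and $\pm(0,1,0)$ otherwise. Neighbors from different pairs are then orthogonal. Start from any image of finite energy close enough to this one.

By (2.6), $X^k=(-1)^k\mathbf U^k$ obeys $X^{k+1}=R_{X^k}(v/\tau)$. A pair at angle $\pi-\varepsilon$ has energy $16\varepsilon^{-2}+O(1)$. At each of its pixels the gradient is $32\varepsilon^{-3}\mathbf t+O(1)$, where $\mathbf t$ is the unit tangent pointing away from the partner. Hence

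$$\varepsilon_{k+1}=\varepsilon_k-\frac{\varepsilon_k^3}{4\tau}+O(\varepsilon_k^6),$$

and each pixel moves by less than $\varepsilon_k-\varepsilon_{k+1}$. The total motion is less than $\varepsilon_0$, so these estimates hold for all $k$. It follows that $\varepsilon_k^{-2}\sim k/(2\tau)$ for each of the $mn/2$ pairs, which gives both formulas. ∎

*Remark 4.5.* The second formula does not involve the number of pairs. For the values $k=500$ and $\tau=10^{-3}$ used in [6], it gives $8\times10^{12}$. The diverging runs in Tables 2 and 3 of [6] have ratios $8.7\times10^{12}$ and $9.2\times10^{12}$, while the ratio in Table 4 is much larger. This suggests, but does not prove, that the first two runs followed this mechanism at a few pairs of pixels.

## 5. Conclusion.

The global convergence theorem of [6] does not extend to its BB variant or to a fixed step size. For the BB variant, neither a longer preliminary phase nor positivity of the steps restores it.

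Our proof gives no estimate of $m_0$ or of the size of the open set in Theorem 3.1, and we do not claim that typical photographs lie in that set. The proof also uses the evenness of the energy, so it does not cover Dirichlet boundary conditions.

## Appendix A. Proof of Lemma 3.3.

1. The value $u_i^k$ depends only on the initial values at the sites in $[i-k,i+k]$. Fix all initial values but one. We claim that, wherever they are defined, $u_i^k$ is an injective function of $u^0_{i+k}$, and $g_i^k$ is an injective function of $u^0_{i+k+1}$. The same holds on the left. This is an analogue of permutivity for cellular automata [7].

The function $\phi'$ is strictly increasing on $[0,\pi)$, and $\phi'(0)=0$. The neighbor $u_{i+1}$ contributes to $-g_i$ the tangent vector of length $\phi'(\theta_{i+1})$ pointing toward it. For fixed $u_i$, this vector determines $u_{i+1}$. The map $R_{u_i}$ is an inverse stereographic projection and so is injective as well. A change of $u^0_{i+k+1}$ leaves $u_{i-1}^k$ and $u_i^k$ unchanged. The claim follows by induction on $k$.

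2. Take a block of $2T+8$ consecutive sites from each helix, at the parameters $\boldsymbol\beta^\circ$. Place a string of $2T+8$ free sites before the first block, between consecutive blocks, and after the last block. We impose the conditions $u_i^k\ne-u_{i+1}^k$ for $k=0,\dots,T$ in turn, and then the conditions $g_i^T\ne0$. They involve the windows $[i-k,i+k+1]$ and $[i-T-1,i+T+1]$, respectively.

If a window lies inside a block, its condition holds because $\kappa<1$ and $e'(\beta_T)\ne0$. Otherwise the window meets a free string. Being shorter than the string, it has an endpoint in it. By part 1, a violated condition is repaired by an arbitrarily small change of the initial value at that endpoint. So each condition defines an open dense subset of the set of free values that satisfy the earlier ones.

Fix free values that satisfy all the conditions. They continue to do so for $\boldsymbol\beta$ in a compact neighborhood of $\boldsymbol\beta^\circ$.

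3. To lengthen a block by one site, continue its helix and rotate everything to its right about the vertical axis by the angle $\omega$ of that helix. Each quantity in (3.2) and (3.3) is a sum of rotation invariant terms, each depending only on the initial sites within distance $T+3$ of one site. The insertion therefore preserves the conditions of part 2 and adds exactly one density to each quantity.

Lengthen the blocks until the chain has length $m$ and the $a$th block has length $w_am+O(1)$. Each quantity then equals the sum of the block lengths times the densities, plus a smooth function of $\boldsymbol\beta$ that does not depend on $m$. Dividing by $m$ proves the lemma. ∎
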